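\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tail}{\bar\Phi}
\newcommand{\Dav}{D^{\mathrm{av}}_N}
\newcommand{\Ddig}{D^{\mathrm{dig}}_N}
\newcommand{\eps}{\varepsilon}

\title{On the Asymptotic Optimality of Digital Policies\\ for a Class of Gaussian Relay Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

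\begin{abstract}
We study the dynamic team in which a source in $\R^k$ crosses $N$ standard Gaussian channels of dimension $d$, joined by memoryless relays, under a power limit $\rho$ and a mean-square cost. We solve this problem to first order as $N\to\infty$. For every square-integrable source, the optimal cost differs by $o(1)$, uniformly in $\rho$, from the value of a single-agent problem: quantize the source onto signals of mean energy at most $\rho$ that are at least $\sqrt{8\log N}$ apart. If $\rho/\log N$ has a finite positive limit and the limiting cost is positive, then every asymptotically optimal policy approaches this digital form at all but $o(N)$ stages. For nondegenerate Gaussian sources, the ratio of the two values tends to one, again uniformly in $\rho$. If moreover $\rho/\log N\to\infty$, the optimal cost is asymptotic to $\kappa\,\delta_d^{-2/k}(2\log N/\rho)^{d/k}$, where $\delta_d$ is the optimal sphere-packing density and $\kappa$ is a quantization constant. For a standard scalar source and scalar channels, this is $2\log N/(3\rho)$. For Gaussian sources with $\rho/\log N\to0$, we determine the leading term of the optimal variance reduction, whether or not $N$ grows.
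\end{abstract}

\section{Introduction}
In a team with non-classical information, an agent's action affects what a later agent observes, and the later agent does not know what the earlier one knew. Witsenhausen's counterexample \cite{wit} shows that optimal policies may then be nonlinear, even in the linear-quadratic-Gaussian (LQG) setting. Gupta, Y\"uksel, Ba\c{s}ar and Langbort \cite{gybl} proved that optimal policies nevertheless exist for a large class of such teams. Among the tasks they left open were finding approximately optimal policies and finding explicit solutions.

We take up these tasks for the Gaussian relay channel, one of the teams for which \cite[Section 7.4]{gybl} first established existence. An encoder sends a source through a chain of noisy channels. Between two channels, a relay applies a function of its choice to the one signal it receives. A decoder at the end estimates the source. Linear relays pass on all the noise they receive, so the noise accumulates. Relays that round to a discrete set of signals remove most of the noise, but they require the source to be quantized. There is a continuum of policies between these two, and each relay may use a different one.

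We show that, in a long chain, none of this freedom helps to first order. It is asymptotically optimal to quantize once, onto signals about $\sqrt{8\log N}$ noise standard deviations apart, and to let every relay round to the nearest signal. The lower bound is the main point, since it must hold for arbitrary measurable and randomized relays. For a standard Gaussian source, $N$ scalar channels and signal-to-noise ratio $\rho$, the optimal cost $D_N(\rho)$ behaves as follows:
\begin{align*}
D_N(\rho)&\sim\frac{2\log N}{3\rho}
 &&\text{if } N\to\infty,\ \frac{\rho}{\log N}\to\infty,\\
D_N(\rho)&\to Q(r)
 &&\text{if } N\to\infty,\ \frac{\rho}{8\log N}\to r\in(0,\infty),\\
1-D_N(\rho)&\sim\frac{\rho s}{\big(\sqrt{\log N}+\sqrt{s+\log N}\big)^2}
 &&\text{if } N\ge2,\ s:=\log\frac{\log N}{\rho}\to\infty.
\end{align*}
Here $Q$ is the value of the single-agent problem in Definition~\ref{def:Q}. All three statements have vector versions. In the first, the leading constant then contains the optimal density of sphere packings. The results are asymptotic: we do not determine the optimal policy at fixed $N$ and $\rho$.

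\subsection{Previous Work}
With one scalar channel and a scalar Gaussian source, the team is the Gaussian test channel, and linear policies are optimal; see \cite{bb}. Lipsa and Martins \cite{lm} posed the problem with several stages as one of memoryless control, and showed that two-valued policies can outperform linear ones. Zaidi, Y\"uksel, Oechtering and Skoglund \cite{zaidi} showed that this can already happen with one relay. The existence theory of \cite{gybl} was extended in \cite{saldi,yuksel}.

The closest earlier work is that of Polyanskiy and Wu \cite{pw}. Using a nonlinear contraction inequality for total variation, they showed that at fixed power the variance reduction for a scalar Gaussian source has order $\log\log N/\log N$, and that two-valued signaling achieves this order. Theorem~\ref{thm:low} gives the constant in that regime. Our other theorems treat powers for which a substantial part of the source survives, and identify the form of the optimal signals. Niesen, Fragouli and Tuninetti \cite{nft} related long chains of discrete channels to zero-error capacity. The separation condition below plays a similar role for the Gaussian channel, whose zero-error capacity is zero.

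For Witsenhausen's counterexample, lattice policies are optimal within a constant factor \cite{gps}. Recent preprints study when linear policies are optimal in that problem \cite{luli}, and linear signaling in a multistage extension of it \cite{zb}.

Several ingredients of our constructions are classical. Lemma~\ref{lem:zador} adapts the subdivision argument behind Zador's theorem \cite{zador,gl}. Lemma~\ref{lem:relabel} protects the coarse digits of a signal by widening gaps, an idea used in analog coding \cite{tk}. The low-power scheme is a form of flash signaling \cite{verdu}, as is the two-valued scheme in \cite{pw}.

\subsection{Outline of the Paper}
Section~\ref{sec:form} formulates the team and the single-agent problem. Section~\ref{sec:lower} proves a lower bound for every source. Section~\ref{sec:general} shows that digital policies attain it, and that they are necessary. Sections~\ref{sec:high} and~\ref{sec:low} treat Gaussian sources at high and low power. Section~\ref{sec:ex} gives examples, including the penalized cost of \cite{gybl}, and Section~\ref{sec:conc} concludes. The longer proofs of lemmas are in the appendices.

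\subsection{Notation}
We write $[N]=\{1,\dots,N\}$. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|X\|=(\E|X|^2)^{1/2}$. We put $\Var V=\E|V-\E V|^2$ and $\mmse(X|V)=\E|X-\E[X|V]|^2$. For an event $A$, $\E[X;A]$ means $\E[X\mathbf 1_A]$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\tail=1-\Phi$. The nearest-point projection onto the centered ball of radius $R$ is $\pi_R$. We write $a\sim b$ if $a/b\to1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

A subset of $\R^d$ is \emph{$a$-separated} if its distinct points are at distance at least $a$, and \emph{separated} if this holds with $a=1$. A random vector is separated if it takes values in a separated set.

\section{Problem Formulation}\label{sec:form}
Fix dimensions $k,d\ge1$ and a number of channels $N\ge2$. The following assumption holds throughout.

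\begin{assumption}\label{ass:basic}
The source $X\in\R^k$ has mean zero and $\sigma^2:=\E|X|^2<\infty$. The noises $W_1,\dots,W_N$ are standard Gaussian vectors in $\R^d$. All these variables are mutually independent.
\end{assumption}

\subsection{Information Structure and Strategies of the Agents}
There are $N+1$ agents. Agent $1$ observes $X$ and chooses $U_1\in\R^d$. For $i\in[N]$, Agent $i+1$ observes only
\[
Y_i=U_i+W_i.
\]
It chooses $U_{i+1}\in\R^d$ if $i<N$, and an estimate $\hat X\in\R^k$ if $i=N$. A strategy of an agent is a stochastic kernel from its observation to its action. Thus private randomization is allowed, and $X,U_1,Y_1,\dots,U_N,Y_N,\hat X$ is a Markov chain. A \emph{policy} consists of one strategy for each agent.

\subsection{Expected Cost of the Team}
The cost of a policy is $\E|X-\hat X|^2$. For $\rho>0$, let $D_N(\rho)$ be its infimum subject to $\E|U_i|^2\le\rho$ for every $i$. Let $\Dav(\rho)$ be its infimum subject only to $\sum_i\E|U_i|^2\le N\rho$.

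\begin{definition}[Digital policy]
A digital policy is given by a finite separated set $S\subset\R^d$, an $S$-valued variable $V$ generated from $X$, a spacing $\Delta>0$, and a map $\hat x:S\to\R^k$. Put $V_1=V$, and let $V_{i+1}$ be a point of $S$ nearest to $Y_i/\Delta$. The actions are $U_i=\Delta V_i$ and $\hat X=\hat x(V_{N+1})$.
\end{definition}

Let $\Ddig(\rho)$ be the infimum of the cost over digital policies with $\E|U_i|^2\le\rho$ for every $i$. Then
\begin{equation}\label{eq:order}
0\le\Dav(\rho)\le D_N(\rho)\le\Ddig(\rho)\le\sigma^2,
\end{equation}
and all three functions are nonincreasing in $\rho$.

\begin{remark}
The cost and the powers of a digital policy depend on the encoder only through $\P(V=v)$ and $\E[X;V=v]$ for $v\in S$. If $X$ has no atoms, a deterministic encoder can match these finitely many quantities, by the purification theorem of Dvoretzky, Wald and Wolfowitz \cite{dww}. For such sources, all the policies constructed below can be taken deterministic.
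\end{remark}

\begin{definition}[Single-agent problem]\label{def:Q}
For $r>0$, let
\[
Q(r)=\inf\big\{\mmse(X|V):\ V\in\R^d\text{ is separated},\ \E|V|^2\le r\big\},
\]
where the infimum is over joint laws of $(X,V)$ with the given law of $X$.
\end{definition}

\subsection{Solution Approach}
We compare the team at power $\rho$ with the single-agent problem at power $\rho/(8\log N)$. The comparison has three steps.
\begin{enumerate}
\item The estimation losses of the $N$ channels add up, so most channels lose only a fraction of order $1/N$ of the final cost.
\item Two inputs at distance $a$ are confused with probability about $e^{-a^2/8}$. At a channel with so small a loss, inputs closer than about $\sqrt{8\log N}$ must therefore carry nearly the same information. Merging them produces a separated variable.
\item Conversely, rounding at a slightly larger spacing rarely fails. At high power the cost is so small that even rare failures could dominate it, so we arrange the signals to make failures cheap.
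\end{enumerate}

\section{A Lower Bound for Every Source}\label{sec:lower}

\subsection{Auxiliary Results}
Consider one channel $Y=U+W$, where $W$ is standard Gaussian and independent of $(X,U)$. Fix Borel versions of $m(u)=\E[X|U=u]$ and $\hat m(y)=\E[X|Y=y]$. The \emph{loss} of the channel is
\[
\eta=\mmse(X|Y)-\mmse(X|U)=\E\,e(U),
\qquad\text{where } e(u)=\E|m(u)-\hat m(u+W)|^2.
\]
Write $\eta_i$ for the loss of channel $i$ under a given policy. The minimum mean-square error is nondecreasing along the Markov chain. Hence, if the policy has cost $D$,
\begin{equation}\label{eq:telescope}
\mmse(X|U_i)\le D\quad\text{for all }i,
\qquad \sum_{i=1}^N\eta_i\le\min\{D,\sigma^2\}.
\end{equation}

\begin{lemma}\label{lem:two}
If $a>0$, $t\ge1$ and $|u-u'|\le a$, then
\[
\tail\Big(\frac a2-\frac{\log t}{a}\Big)\,|m(u)-m(u')|^2\le 2e(u)+2t\,e(u').
\]
\end{lemma}
\begin{proof}
We may assume that $b=|u-u'|>0$. Let $f$ and $f'$ be the densities of $u+W$ and $u'+W$. The set $\{f\le tf'\}$ is a half-space. Its probability under $f$ is $\tail(b/2-(\log t)/b)$, which is at least $\tail(a/2-(\log t)/a)$. Integrate
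\[
|m(u)-m(u')|^2\le2|m(u)-\hat m(y)|^2+2|m(u')-\hat m(y)|^2
\]
against $f$ over this set, and use $f\le tf'$ in the last term.
\end{proof}

The next lemma turns a small loss into a discrete signal. Its constant depends neither on the source nor on the power, which is why our results are uniform in $\rho$.

\begin{lemma}[Digitization]\label{lem:digit}
For every $\eps\in(0,1)$ there is $C=C(\eps,d)$ with the following property. For every $a>0$ and every square-integrable pair $(X,U)$, there is a function $V$ of $U$, with values in a $(1-\eps)a$-separated set, such that
\[
\E|V|^2\le(1+\eps)\,\E|U|^2,
\qquad
\mmse(X|V)\le\mmse(X|U)+\frac{C\eta}{\tail(a/2)}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:digit}.
\end{proof}

\subsection{The Bound}
\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is $N_0=N_0(\eps,d)$ such that, for all $N\ge N_0$, all $\rho>0$ and all sources satisfying Assumption~\ref{ass:basic},
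\[
\Dav(\rho)\ge(1-\eps)\,Q\Big(\frac{(1+\eps)\rho}{8\log N}\Big).
\]
\end{theorem}
\begin{proof}
Choose $\beta\in(0,1)$ with $(1+\beta)^2(1-\beta)^{-4}\le1+\eps$. Consider a policy with cost $D$ and average power at most $\rho$. By Markov's inequality, at least $\beta N/2$ stages have $\E|U_i|^2\le(1+\beta)\rho$. By \eqref{eq:telescope}, one of them has $\eta_i\le2D/(\beta N)$.

Apply Lemma~\ref{lem:digit} to this stage, with tolerance $\beta$ and $a=(1-\beta)\sqrt{8\log N}$. The variable $V/((1-\beta)a)$ is separated and has second moment at most $(1+\eps)\rho/(8\log N)$. Moreover,
\[
\mmse(X|V)\le D\Big(1+\frac{2C}{\beta N\,\tail(a/2)}\Big).
\]
Since $\tail(a/2)=N^{-(1-\beta)^2+o(1)}$, the factor in parentheses tends to one, at a rate that depends only on $\beta$ and $d$.
\end{proof}

\section{Optimality and Necessity of Digital Policies}\label{sec:general}

\subsection{Auxiliary Results}
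\begin{lemma}\label{lem:Q}
The function $Q$ has the following properties.
\begin{enumerate}
\item Its value is unchanged if $V$ is required to take finitely many values.
\item It is nonincreasing and continuous, with $Q(0+)=\sigma^2$ and $Q(\infty)=0$.
\item If $Q(r)>0$, $V$ is separated and $\mmse(X|V)\le Q(r)$, then $\Var V\ge r$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:Q}.
\end{proof}

\begin{lemma}[Regeneration]\label{lem:regen}
Fix $\eps>0$ and let $\Delta=(1+\eps)\sqrt{8\log N}$. There is a nonnegative function $\Xi$ of the noises, not depending on $S$ or $V$, such that every digital policy with spacing $\Delta$ satisfies $|V_i-V|\le\Xi$ for all $i\in[N+1]$. For every $C>0$,
\[
\E\big[e^{C\Xi};\ \Xi>0\big]\to0\qquad\text{as }N\to\infty.
\]
In particular, $\P(\Xi>0)\to0$ and $\|\Xi\|\to0$.
\end{lemma}
\begin{proof}
Rounding gives $|V_{i+1}-V_i|\le2|W_i|/\Delta$, and $V_{i+1}=V_i$ if $|W_i|<\Delta/2$. So take
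\[
\Xi=\sum_{i=1}^N\xi_i,
\qquad \xi_i=\frac{2|W_i|}{\Delta}\,\mathbf 1_{\{|W_i|\ge\Delta/2\}}.
\]
We have $\P(|W_1|\ge\Delta/2)=N^{-(1+\eps)^2+o(1)}$, and every moment of $e^{2C|W_1|/\Delta}$ is bounded in $N$. H\"older's inequality gives $\E e^{C\xi_1}=1+o(1/N)$, so $\E e^{C\Xi}\to1$. Finally, $\Xi>0$ implies $\Xi\ge1$, and therefore $\E[e^{C\Xi};\Xi>0]\le(\E e^{C\Xi}-1)/(1-e^{-C})$.
\end{proof}

\subsection{The Limiting Cost}
\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:basic},
\[
\lim_{N\to\infty}\ \sup_{\rho>0}\ \Big|D_N(\rho)-Q\Big(\frac{\rho}{8\log N}\Big)\Big|=0.
\]
The same holds for $\Dav$ and $\Ddig$.
\end{theorem}
\begin{proof}
Fix $r>0$ and put $\rho=8r\log N$. Theorem~\ref{thm:lower} and the continuity of $Q$ give $\liminf_N\Dav(\rho)\ge Q(r)$.

For the other direction, take a separated $V$ with finitely many values and $\E|V|^2\le r/(1+\eps)^3$. Use the spacing of Lemma~\ref{lem:regen} and the decoder $\hat x(v)=\E[X|V=v]$. Every stage has power at most $\Delta^2(\|V\|+\|\Xi\|)^2$, which is below $\rho$ for large $N$. The decoder is bounded and $\P(V_{N+1}\ne V)\to0$, so the cost tends to $\mmse(X|V)$. Optimizing over $V$ and letting $\eps\to0$ gives $\limsup_N\Ddig(\rho)\le Q(r)$.

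By \eqref{eq:order}, all three functions converge to $Q$ pointwise in $r$. They are monotone with values in $[0,\sigma^2]$, and $Q$ decreases continuously from $\sigma^2$ to $0$. The convergence is therefore uniform.
\end{proof}

\subsection{The Form of Asymptotically Optimal Policies}
The next result shows that the signals of an asymptotically optimal policy must themselves become discrete.

\begin{theorem}\label{thm:structure}
Let Assumption~\ref{ass:basic} hold. Suppose that $\rho_N/(8\log N)\to r\in(0,\infty)$ and $Q(r)>0$. Consider any sequence of policies with average power at most $\rho_N$ and cost tending to $Q(r)$. Then there are sets $I_N\subset[N]$, with $|I_N|/N\to1$, such that for every choice of $i_N\in I_N$ the laws of
\[
\big(X,\ U_{i_N}/\sqrt{8\log N}\big)
\]
are tight, and each of their weak limit points is the law of a minimizer $(X,V)$ in the definition of $Q(r)$.
\end{theorem}
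\begin{proof}
Put $\tilde U_i=U_i/\sqrt{8\log N}$ and $M_i=\E[X|U_i]$. Let $J_N$ be the set of stages with $\eta_i\le(\log N)/N$. By \eqref{eq:telescope}, $|J_N|/N\to1$.

\emph{Step 1: Limits at stages with small loss.} Suppose that $i_N\in J_N$ and $\limsup\|\tilde U_{i_N}\|^2\le r$ along a subsequence. The triples $(X,M_{i_N},\tilde U_{i_N})$ are tight. Let $(X,M,U)$ be a limit in law. By \eqref{eq:telescope} and Fatou's lemma, $\E|X-M|^2\le Q(r)$ and $\E|U|^2\le r$.

Let $(m,u)$ and $(m',u')$ lie in the support of $(M,U)$, with $|u-u'|<\theta<1$. We claim that $m=m'$. Suppose not. Small neighborhoods of the two points have probabilities bounded below under the approximating laws. Averaging Lemma~\ref{lem:two}, with $t=1$, over these two events gives
\[
\eta_{i_N}\ge c\,\tail\big(\theta\sqrt{2\log N}\big)=N^{-\theta^2+o(1)}.
\]
This contradicts $i_N\in J_N$.

\emph{Step 2: The limit is separated.} Project the support of $(M,U)$ onto the second coordinate. Call two points of the projection equivalent if they are joined within it by a finite chain of steps shorter than $1$. There are countably many classes, each has positive probability, and different classes are at distance at least $1$. By Step~1, $M$ is a function of the class of $U$.

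In the closure of each class choose a point of least norm, and let $V$ be the point chosen for the class of $U$. Then $V$ is separated, $|V|\le|U|$, and $\mmse(X|V)\le\E|X-M|^2\le Q(r)$. Lemma~\ref{lem:Q} gives
\[
r\le\Var V\le\E|V|^2\le\E|U|^2\le r .
\]
Hence $\E V=0$ and $|V|=|U|$ almost surely. This holds for every choice of least-norm points. If the closure of some class had two such points, switching between them would change $\E V$. So the choice is unique and $U=V$ almost surely. Thus $(X,U)$ is a minimizer, and $\E|U|^2=r$.

\emph{Step 3: Almost all stages qualify.} Steps~1 and~2 imply that $\min_{i\in J_N}\|\tilde U_i\|^2\ge r-o(1)$. The average of $\|\tilde U_i\|^2$ over $[N]$ is at most $r+o(1)$. Consequently $\|\tilde U_i\|^2\le r+o(1)$ uniformly on some $I_N\subset J_N$ with $|I_N|/N\to1$. Steps~1 and~2 apply to every sequence $i_N\in I_N$.
\end{proof}

\section{Gaussian Sources at High Power}\label{sec:high}
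When $\rho/\log N\to\infty$, Theorem~\ref{thm:general} says only that the cost tends to zero. We now find its leading term, with no restriction on how fast $\rho$ grows.

\begin{assumption}\label{ass:gauss}
The source is Gaussian with a positive definite covariance matrix $\Sigma$.
\end{assumption}

\subsection{Auxiliary Results}
Let $\delta_d$ be the optimal density of packings of $\R^d$ by equal balls. We use two standard facts \cite[Chapter 1]{cs}. The largest separated subset of a ball of radius $R$ has $(1+o(1))\delta_d(2R)^d$ points as $R\to\infty$. Also, periodic packings have densities arbitrarily close to $\delta_d$.

Thus the $j$th cheapest signal in a good separated set has energy about $\frac14(j/\delta_d)^{2/d}$. This leads to a quantization problem that involves no geometry in $\R^d$. With $\alpha=2/d$, put
\[
Z(t)=\inf\big\{\mmse(X|J):\ J\in\{1,2,\dots\},\ \E J^\alpha\le t^\alpha\big\},\qquad t\ge1.
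\]
We call $J$ the \emph{rank}.

\begin{lemma}\label{lem:zador}
Under Assumption~\ref{ass:gauss}, the limit $\kappa=\kappa(\Sigma,d)=\lim_{t\to\infty}t^{2/k}Z(t)$ exists in $(0,\infty)$, and
\begin{equation}\label{eq:Qasym}
Q(r)\sim\kappa\,\delta_d^{-2/k}\,(4r)^{-d/k}\qquad\text{as }r\to\infty.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:zador}.
\end{proof}

\begin{lemma}\label{lem:scalar}
If $X$ is a standard scalar Gaussian variable, then
\[
\kappa(1,d)=\frac13\,\inf_g\ \E\big[g'(X)^{-2}\big]\,\big(\E|g(X)|^{2/d}\big)^d,
\]
where $g$ ranges over the odd, increasing, locally absolutely continuous functions on $\R$. In particular, $\kappa(1,1)=1/3$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

An optimal quantizer may assign neighboring signals to distant source values. A single rounding error would then be too expensive. The following lemma removes this defect at almost no cost in power.

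\begin{lemma}[Relabeling]\label{lem:relabel}
Let Assumption~\ref{ass:gauss} hold. For every $\eps>0$ there are $C$ and $r_1$ with the following property. Let $r\ge r_1$ and $h=r^{-d/(2k)}$, and let $V_0$ be separated, with finitely many values and $\E|V_0|^2\le r$. Then there are a finite separated set $S$, an $S$-valued function $V$ of $V_0$, and a map $\hat x:S\to\R^k$ such that
\begin{gather}
\E|V|^2\le(1+\eps)r,
\qquad \|X-\hat x(V)\|\le\mmse(X|V_0)^{1/2}+\eps h,
\qquad \E e^{8|\hat x(V)|}\le C,\label{eq:rel1}\\
|\hat x(v)-\hat x(v')|\le C\,h\,e^{4|\hat x(v)|}\,e^{C|v-v'|}
\qquad\text{for all }v,v'\in S.\label{eq:rel2}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:relabel}.
\end{proof}

\subsection{The Optimal Cost}
\begin{theorem}\label{thm:high}
Let Assumptions~\ref{ass:basic} and~\ref{ass:gauss} hold. If $N\to\infty$ and $\rho/\log N\to\infty$, then
\begin{equation}\label{eq:high}
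D_N(\rho)\sim\kappa\,\delta_d^{-2/k}\Big(\frac{2\log N}{\rho}\Big)^{d/k}.
\end{equation}
Moreover,
\begin{equation}\label{eq:ratio}
\lim_{N\to\infty}\ \sup_{\rho>0}\ \bigg|\frac{D_N(\rho)}{Q\big(\rho/(8\log N)\big)}-1\bigg|=0.
\end{equation}
Both statements also hold for $\Dav$ and $\Ddig$.
\end{theorem}
\begin{proof}
Let $N\to\infty$ and $r=\rho/(8\log N)\to\infty$. Theorem~\ref{thm:lower} and \eqref{eq:Qasym} give $\Dav(\rho)\ge(1-o(1))Q(r)$.

Fix $\eps>0$, and put $r'=r/(1+\eps)^4$ and $h=(r')^{-d/(2k)}$. Choose a separated $V_0$ with finitely many values, $\E|V_0|^2\le r'$ and $\mmse(X|V_0)\le(1+\eps)Q(r')$. Relabel it by Lemma~\ref{lem:relabel}, and use the resulting digital policy with the spacing of Lemma~\ref{lem:regen}. Every stage has power at most
\[
\Delta^2\big(\sqrt{(1+\eps)r'}+\|\Xi\|\big)^2,
\]
which is eventually below $\rho$. The variable $\Xi$ is independent of $V$. Hence \eqref{eq:rel1}, \eqref{eq:rel2} and Lemma~\ref{lem:regen} give
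\[
\E|\hat x(V_{N+1})-\hat x(V)|^2
\le C^2h^2\;\E e^{8|\hat x(V)|}\;\E\big[e^{2C\Xi};\,\Xi>0\big]=o(h^2).
\]
It follows that
\[
\Ddig(\rho)^{1/2}\le\big((1+\eps)Q(r')\big)^{1/2}+\eps h+o(h).
\]
By \eqref{eq:Qasym}, $Q(r')/h^2$ tends to a positive constant that does not depend on $\eps$. Letting $\eps\to0$ gives $\Ddig(\rho)\le(1+o(1))Q(r)$. Together with \eqref{eq:order} and \eqref{eq:Qasym}, this proves \eqref{eq:high}.

For \eqref{eq:ratio}, it suffices to consider sequences along which $r$ tends to infinity or stays bounded. The first case has just been treated. In the second, $Q(r)$ is bounded away from zero, and Theorem~\ref{thm:general} applies.
\end{proof}

\section{Gaussian Sources at Low Power}\label{sec:low}
When $\rho/\log N\to0$, the cost tends to $\sigma^2$, and the quantity of interest is the variance reduction $\sigma^2-D_N(\rho)$. Good policies now send a large signal on a rare event. False alarms must be rarer than this event, so the relays place their thresholds off-center.

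\begin{theorem}\label{thm:low}
Let Assumptions~\ref{ass:basic} and~\ref{ass:gauss} hold, and let $\lambda_{\max}$ be the largest eigenvalue of $\Sigma$. Put $n=\log N$ and $s=\log(n/\rho)$. If $N\ge2$ and $\rho>0$ vary so that $s\to\infty$, then, for every fixed $d$,
\[
\sigma^2-D_N(\rho)\sim\lambda_{\max}\,\frac{\rho s}{\big(\sqrt n+\sqrt{n+s}\big)^2}.
\]
The same holds for $\Dav$.
\end{theorem}
\begin{proof}
By scaling, we may take $\lambda_{\max}=1$. Put
\[
a_0=\sqrt{2n}+\sqrt{2n+2s},\qquad G=\frac{2\rho s}{a_0^2}.
\]
Then $G$ is the claimed expression. Direct calculation gives
\begin{equation}\label{eq:a0}
\frac{a_0}2-\frac s{a_0}=\sqrt{2n},
\qquad \log\frac{a_0^2}{\rho}\sim s .
\end{equation}
Fix a small $\beta>0$.

\emph{Step 1: A policy.} Let
\[
a=(1+2\beta)a_0,\qquad
\theta=(1+\beta)\sqrt{2n+2s},\qquad
p=\frac{(1-\beta)\rho}{a^2},
\]
and define $b$ by $\tail(b)=p$. By \eqref{eq:a0}, $p=e^{-(1+o(1))s}$ and $b^2\sim2s$. Let $X_1$ be the coordinate of $X$ along a leading unit eigenvector of $\Sigma$.

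The encoder is \emph{on} if $X_1>b$. An agent that is on sends $(a,0,\dots,0)$, and one that is off sends $0$. Each later agent is on if the first coordinate of its observation exceeds $\theta$. The decoder outputs $b$ times the eigenvector if it is on, and $0$ otherwise.

We have $a-\theta\ge\sqrt{2n}+\beta\sqrt{2s}$ and $\tail(x)\le e^{-x^2/2}$. Given that the encoder is on, the probability that some agent is off is therefore at most $N\tail(a-\theta)\le e^{-\beta^2s}=o(1)$. Given that the encoder is off, the probability that some agent is on is at most $N\tail(\theta)\le e^{-(1+2\beta)s}=o(p)$. Thus each agent is on with probability $(1+o(1))p$, and the power constraints eventually hold.

Let $F$ be the event that the decoder is on. It depends on $X$ only through the state of the encoder, so
\[
\E[X_1;F]=(1-o(1))\,\E[X_1;X_1>b]\ge(1-o(1))\,bp.
\]
The variance reduction is $2b\,\E[X_1;F]-b^2\P(F)\ge(1-o(1))b^2p$. Letting $\beta\to0$ gives $\sigma^2-D_N(\rho)\ge(1-o(1))G$.

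\emph{Step 2: Two bounds for Gaussian sources.} Since $\log\E e^{\langle z,X\rangle}\le|z|^2/2$, the variational formula for relative entropy shows that a law with mean $z$ has relative entropy at least $|z|^2/2$ with respect to the law of $X$. Apply this to the conditional law of $X$ given $Y_i$. Data processing and the capacity bound for the Gaussian channel give
\begin{equation}\label{eq:cap}
\|\E[X|Y_i]\|^2\le2I(X;Y_i)\le2I(U_i;Y_i)\le\E|U_i|^2 .
\end{equation}
Also, $\E e^{t|X|^2}<\infty$ for $t<1/2$. By Jensen's inequality, uniformly over events $F$,
\begin{equation}\label{eq:rare}
\P(F)\le q\quad\Longrightarrow\quad
\E[|X|^2;F]\le(2+o(1))\,q\log(1/q)
\qquad\text{as }q\to0 .
\end{equation}

\emph{Step 3: Choice of a stage.} Consider a policy with average power at most $\rho$. By \eqref{eq:cap}, its variance reduction is at most $\rho$. If $n/s\to0$, then $G\sim\rho$, and the upper bound follows. Passing to subsequences, we may therefore assume that $n\ge cs$. Then $N\to\infty$ and $a_0\le C\sqrt n$. Take $\beta$ so small that $\beta a_0\le(1-\beta)\sqrt{2n}$.

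At least $\beta N/2$ stages have power at most $(1+\beta)\rho$. By \eqref{eq:cap}, the losses of all channels after the first such stage add up to at most $(1+\beta)\rho$. So some stage has
\[
\E|U|^2\le(1+\beta)\rho,\qquad \eta\le C\rho/N,
\]
where constants may now depend on $\beta$. The variance reduction of the policy is at most $\E|M|^2$, where $M=m(U)=\E[X|U]$.

\emph{Step 4: Small signals carry almost no information.} Let
\[
A=\{|U|\le(1-2\beta)a_0\},\qquad B=\{|U|\le\beta a_0\},\qquad m_B=\E[M|B].
\]
By Markov's inequality, $\P(B^c)\le C\rho/n=Ce^{-s}$. Apply Lemma~\ref{lem:two} with $u'$ drawn from $B$, in two cases.
\begin{itemize}
\item For $u$ drawn from $B$, use $t=1$ and the distance bound $2\beta a_0$.
\item For $u$ drawn from $A\setminus B$, use $t=e^s$ and the distance bound $(1-\beta)a_0$.
\end{itemize}
By \eqref{eq:a0} and the choice of $\beta$, the argument of $\tail$ is at most $(1-\beta)\sqrt{2n}$ in both cases. Since $e^s\P(A\setminus B)\le C$ and $\P(B)\to1$, averaging gives
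\[
\E\big[|M-m_B|^2;A\big]\le\frac{C\eta}{\tail\big((1-\beta)\sqrt{2n}\big)}
\le\rho\,N^{(1-\beta)^2-1+o(1)}=o(G).
\]
The last step uses $G\ge c\rho/n$. Now replace $m_B$ by $\E[M|A]$, which can only decrease the left side, and use $\E M=0$. We obtain
\[
\E|M|^2\le o(G)+\frac{|\E[X;A^c]|^2}{\P(A)}+\E[|X|^2;A^c]
\le o(G)+(1+o(1))\,\E[|X|^2;A^c].
\]
Finally, $\P(A^c)\le(1+\beta)\rho/((1-2\beta)a_0)^2$. By \eqref{eq:a0} and \eqref{eq:rare},
\[
\E|M|^2\le(1+o(1))\,\frac{1+\beta}{(1-2\beta)^2}\,G .
\]
Letting $\beta\to0$ gives $\sigma^2-\Dav(\rho)\le(1+o(1))G$.
\end{proof}

\section{Examples}\label{sec:ex}
In this section the source is a standard scalar Gaussian variable.

\subsection{The Scalar Relay Channel}
Let $d=1$. Since $\delta_1=1$ and $\kappa=1/3$, Theorem~\ref{thm:high} gives
\[
D_N(\rho)\sim\frac{2\log N}{3\rho}\qquad\text{as }N\to\infty,\ \rho/\log N\to\infty.
\]
The best linear policy has cost $1-(\rho/(1+\rho))^N$, which is asymptotic to $N/\rho$ when $\rho/N\to\infty$. In that range, optimal relaying replaces the factor $N$ by $\frac23\log N$.

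Theorem~\ref{thm:low} has two notable special cases. For fixed $\rho$ and $N\to\infty$,
\[
1-D_N(\rho)\sim\frac{\rho\log\log N}{4\log N}.
\]
For fixed $N\ge2$ and $\rho\to0$, we get $1-D_N(\rho)\sim\rho$. This is the performance of a single channel, whereas linear policies achieve only $(1+o(1))\rho^N$.

\subsection{The Relay Team with a Penalized Cost}
In \cite[Section 7.4]{gybl} the powers are penalized rather than constrained. With unit noise variances and equal weights $\lambda>0$, the optimal cost is
\[
J_N(\lambda)=\inf\ \E\Big[(X-\hat X)^2+\lambda\sum_{i=1}^NU_i^2\Big]
=\inf_{\rho>0}\big\{\Dav(\rho)+\lambda N\rho\big\}.
\]
(The encoder in \cite{gybl} sees $X$ through noise. Replacing $X$ by its conditional mean reduces that case to this one, up to scaling and an additive constant.) Put $b=\lambda N\log N$ and let $N\to\infty$. For fixed $b>0$, Theorem~\ref{thm:general} gives
\[
J_N(\lambda)\to\inf_{r>0}\{Q(r)+8br\}.
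\]
If $b\to0$, the near-minimizing values of $r$ tend to infinity. Then \eqref{eq:ratio} and $Q(r)\sim1/(12r)$ give
\[
J_N(\lambda)\sim\sqrt{\tfrac83\,\lambda N\log N}.
\]

\subsection{Vector Channels and Sphere Packing}
For general $d$, \eqref{eq:high} can be rewritten as
\[
\delta_d^2=\kappa(1,d)\,\lim\frac{(2\log N/\rho)^d}{D_N(\rho)},
\]
where the limit is taken as $N\to\infty$ and $\rho/\log N\to\infty$. The constant $\kappa(1,d)$ is the value of the one-dimensional variational problem in Lemma~\ref{lem:scalar}. So the optimal costs of these LQG teams determine the sphere-packing density. That density is known for $d=1,2,3,8,24$ \cite{cs,hales,via,ckmrv}. For example, $\delta_8=\pi^4/384$ is attained by the $E_8$ lattice.

\section{Conclusion}\label{sec:conc}
A long Gaussian relay team with identical channels reduces, to first order, to one quantization problem with a separation constraint. The reduction holds in absolute error for every square-integrable source, and in relative error for nondegenerate Gaussian sources, in both cases uniformly in the power. When the power is of order $\log N$ and the limiting cost is positive, asymptotically optimal policies are forced to be digital at almost all stages.

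We have not evaluated $Q(r)$ in closed form at finite $r$, or $\kappa(\Sigma,d)$ for vector sources. The second-order terms of the cost, and the exact optimal policies for a fixed number of relays, also remain to be determined.

\appendix
\section{Proof of Lemma \ref{lem:digit}}\label{app:digit}
Measure lengths in $\R^d$ in units of $a$. We will choose $b\in(0,1/10)$ and then $\Lambda>1$. Partition $\R^d$ into a grid of cubes of diameter $b^2$, which we call cells. Let $c_A$ be the center of cell $A$ and let $p_A=\P(U\in A)$. Discard the cells with $p_A=0$. Give each remaining cell the weight
\[
w_A=p_A\,\Lambda^{-|c_A|/b^2}.
\]
Favoring heavy cells will control the error, and favoring cells near the origin will control the power.

\emph{Step 1: Selecting cells.} The weights are summable, so the cells can be listed in order of nonincreasing weight. Go through the list. If the center of the current cell is within $1-b^2$ of the center of a cell already selected, attach it to one such cell. Otherwise select it and attach it to itself.

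The selected centers are $(1-b^2)$-separated. At most $K=K(b,d)$ cells are attached to any one cell. If $B$ is attached to $A$, then every point of $B$ is within distance $1$ of every point of $A$. Also $w_B\le w_A$, so that
\begin{equation}\label{eq:weights}
p_B\le p_A\,\Lambda^{(|c_B|-|c_A|)/b^2}\le\Lambda^{1/b^2}p_A .
\end{equation}
When $U$ lies in a cell attached to $A$, put $V=v_A$, where $v_A=c_A$ if $|c_A|>2b$ and $v_A=0$ otherwise. At most one selected center has norm at most $2b$. Hence the points $v_A$ are distinct and $(1-3b)$-separated.

\emph{Step 2: The error.} Put $m_A=\E[m(U)|U\in A]$, and let $B$ be attached to $A$. Apply Lemma~\ref{lem:two} with $t=1$. Average over $u'\in A$, using Jensen's inequality, and integrate over $u\in B$. This gives
\[
\tail(a/2)\,\E\big[|m(U)-m_A|^2;U\in B\big]
\le2\,\E[e(U);U\in B]+\frac{2p_B}{p_A}\,\E[e(U);U\in A].
\]
Sum over $B$ and use \eqref{eq:weights}. The right sides add up to at most $2(1+K\Lambda^{1/b^2})\eta$. The variable that equals $m_A$ on $\{V=v_A\}$ is a function of $V$. By orthogonality,
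\[
\mmse(X|V)\le\mmse(X|U)+\frac{2(1+K\Lambda^{1/b^2})\,\eta}{\tail(a/2)}.
\]

\emph{Step 3: The power.} Call a cell $B$ attached to $A$ \emph{regular} if $|c_A|\le|c_B|+b^2$. If $B$ is regular, $u\in B$ and $v_A\ne0$, then
\[
|u|\ge|c_A|-2b^2\ge(1-b)|v_A|.
\]
So the regular cells contribute at most $(1-b)^{-2}\E|U|^2$ to $\E|V|^2$.

Every other cell attached to $A$ has $p_B\le p_A/\Lambda$, by \eqref{eq:weights}. These cells contribute at most $(K/\Lambda)\sum_Ap_A|v_A|^2$, where the sum is over selected cells. Selected cells are regular, and therefore
\[
\E|V|^2\le\frac{1+K/\Lambda}{(1-b)^2}\,\E|U|^2 .
\]
Choosing $b$ small and then $\Lambda$ large completes the proof.

\section{Proof of Lemma \ref{lem:Q}}\label{app:Q}
\emph{Part 1.} A separated set is countable and has a point of least norm. Move all values of $V$ outside a large finite set to that point. The power does not increase. The estimate $\E[X|V]$ is replaced by a fixed vector on an event of vanishing probability, so the error increases by $o(1)$.

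\emph{Part 2.} Monotonicity is clear. Rounding a large multiple of $X$ to a bounded part of $\Z^k$, and assigning distinct separated signals to the outcomes, gives $Q(\infty)=0$. If $V$ is separated and $\E|V|^2\le r$, then $V$ is constant on $\{|V|<1/2\}$, whose complement has probability at most $4r$. Since $X$ is square-integrable, this gives $Q(0+)=\sigma^2$.

For continuity, let $V$ be admissible for $Q(r)$, and choose a value $v_0$ of $V$ with $|v_0-\E V|^2\le\Var V$. Obtain $V'$ by replacing $V$ with $v_0$, independently with probability $t$. Then
\[
\Var V'=(1-t)\Var V+t(1-t)|v_0-\E V|^2\le(1-t^2)r .
\]
So $V'-\E V'$ is admissible for $Q((1-t^2)r)$. With $m(v)=\E[X|V=v]$, use the estimate $\pi_R\,m(V')$. Since $\pi_R$ is $1$-Lipschitz, we obtain
\[
Q\big((1-t^2)r\big)^{1/2}\le Q(r)^{1/2}+\|X-\pi_RX\|+2R\sqrt t .
\]
The last two terms can be made small, uniformly in $r$, by taking $R$ large and then $t$ small.

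\emph{Part 3.} Suppose that $\Var V<r$. By translation, we may assume that $\E|V|^2<r$. Then $\mmse(X|V)=Q(r)>0$, so $X$ is not constant on some event $\{V=v_0\}$. Using randomization, we can find events $F\subset\{V=v_0\}$, of arbitrarily small positive probability, with $\E[X|F]\ne\E[X|V=v_0]$.

Let $e_1$ be the first basis vector. Shift every signal whose first coordinate exceeds $R$ by $2e_1$. For large $R$, the power stays below $r$. The point $(R+1)e_1$ is now at distance at least $1$ from all signals. Send this point on the event $F$. If $\P(F)$ is small, the power is still below $r$, while the error has strictly decreased. This contradicts the definition of $Q(r)$.

\section{Proof of Lemma \ref{lem:zador}}\label{app:zador}
\emph{Step 1: The order of $Z$.} For an integer $b\ge1$, round each coordinate of $\tanh X$ toward zero to a multiple of $1/b$, and apply $\operatorname{artanh}$. This quantizer has at most $(2b)^k$ values, and its error in each coordinate is at most $e^{2|X|}/b$. So for every large $t$ there is an \emph{auxiliary quantizer} with at most $t$ values and error at most
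\begin{equation}\label{eq:aux}
C\,t^{-1/k}e^{2|X|}.
\end{equation}
In particular, $Z(t)\le Ct^{-2/k}$.

Conversely, if $\E J^\alpha\le t^\alpha$, then $J\le4^{1/\alpha}t$ with probability at least $3/4$. The density of $X$ is bounded. So for small $c$, the balls of radius $ct^{-1/k}$ around the estimates for these ranks have total probability at most $1/4$. Hence $Z(t)\ge c^2t^{-2/k}/2$. Thus $\kappa:=\liminf t^{2/k}Z(t)$ lies in $(0,\infty)$.

\emph{Step 2: Existence of the limit.} Fix $\eps\in(0,1)$. Choose $p>0$ so small that $p(1+1/\eps)^\alpha\le\eps$, and that the square of \eqref{eq:aux} has integral at most $\eps t^{-2/k}$ over every event of probability at most $p$. Choose finitely many disjoint cubes, of total probability at least $1-p/2$, on each of which the density of $X$ varies by a factor of at most $1+\eps$.

Take $t_0$ and $J_0$ with $\E J_0^\alpha\le t_0^\alpha$ and $\mmse(X|J_0)\le(\kappa+\eps)t_0^{-2/k}$. Let $m(j)=\E[X|J_0=j]$. If $t_0$ is large, then the event that $X$ lies in one of the cubes and $m(J_0)$ does not lie in the same cube has probability at most $p/4$.

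Let $q$ be a positive integer and $t=q^kt_0$. Divide each cube into $q^k$ equal subcubes. If $X$ lies in a subcube, magnify that subcube onto its parent cube, and call the image $X'$. The density of $X'$ is at most $1+\eps$ times that of $X$. Apply the encoder of $J_0$ to $X'$, obtaining $j$.

If $m(j)$ lies in the same cube as $X'$, send $j$ and the index of the subcube, using a rank at most $q^kj$. The value $j$ identifies the cube. The decoder can therefore undo the magnification, and its error is $|X'-m(j)|/q$.

The remaining cases have probability at most $p$. For them, use the auxiliary quantizer with at most $t$ values, and insert its ranks after position $\lfloor t/\eps\rfloor$. These ranks are at most $(1+1/\eps)t$, and the insertion multiplies the other ranks by at most $1+\eps$. The resulting $J$ satisfies
\[
\E J^\alpha\le\big((1+\eps)^{1+\alpha}+\eps\big)t^\alpha,
\qquad
\mmse(X|J)\le\big((1+\eps)(\kappa+\eps)+\eps\big)t^{-2/k}.
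\]
The ratios of consecutive numbers $q^kt_0$ tend to one, and $Z$ is monotone. Letting $q\to\infty$ and then $\eps\to0$ gives $\limsup t^{2/k}Z(t)\le\kappa$.

\emph{Step 3: From ranks to signals.} List any separated set as $v_1,v_2,\dots$ in order of nondecreasing norm. The packing bound gives $4|v_j|^2\ge(1-\eps)(j/\delta_d)^\alpha-C_\eps$ for all $j$. A sufficiently dense periodic packing satisfies $4|v_j|^2\le(1+\eps)(j/\delta_d)^\alpha+C_\eps$ for all $j$. Therefore, for every $\eps\in(0,1)$ and all large $r$,
\[
Z\big((1+\eps)\,\delta_d(4r)^{d/2}\big)\le Q(r)\le Z\big((1-\eps)\,\delta_d(4r)^{d/2}\big).
\]
This proves \eqref{eq:Qasym}.

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}
Let $\Gamma$ denote the infimum in the statement.

\emph{Step 1: Upper bound.} It suffices to consider functions $g$ whose derivative is continuous and lies between two positive constants. Indeed, replace $g'$ by $\min\{g'+\eps,1/\eps\}$. This increases $|g(x)|$ by at most $\eps|x|$, and increases $(g')^{-2}$ by at most $\eps^2$. Then mollify.

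For such a $g$, let $I$ be the integer nearest to $Mg(X)$, and estimate $X$ by $g^{-1}(I/M)$. As $M\to\infty$, a Riemann sum shows that the mean-square error is asymptotic to $\E[g'(X)^{-2}]/(12M^2)$. Encode $I$ by a rank $J\le2|I|+1$. Then
\[
(\E J^\alpha)^{2/\alpha}\le(1+o(1))\,4M^2\big(\E|g(X)|^\alpha\big)^d .
\]
Hence $\kappa\le\Gamma/3$.

\emph{Step 2: Lower bound.} For $t\to\infty$, take $J$ with $\E J^\alpha\le t^\alpha$ and $\mmse(X|J)\sim Z(t)$. As in Lemma~\ref{lem:Q}, we may assume that $J$ has finitely many values. We may also assume that the probabilities $p_j=\P(J=j)$ are nonincreasing in $j$.

Keep the law of $J$ and the estimates, and couple $X$ monotonically with its estimate. This does not increase the error. Each rank now corresponds to an interval. An interval of probability $p$ on which $\varphi\le f$ contributes at least $p^3/(12f^2)$ to the error. In particular, $\max_jp_j\to0$. The function $\varphi\circ\Phi^{-1}$ is uniformly continuous on $(0,1)$. So for every $\eps>0$ and all large $t$, the error is at least
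\[
\frac1{12}\,\E\bigg[\frac{p_J^2}{(\varphi(X)+\eps)^2}\bigg].
\]

Define the nonincreasing function $\psi_t$ on $(0,1)$ to equal $tp_j$ on the $j$th consecutive interval of length $p_j$. Define the decreasing function $f$ by $f(2\Phi(x)-1)=\varphi(x)$ for $x>0$. The rearrangement inequality gives
\[
12\,t^2Z(t)\ge(1-o(1))\int_0^1\frac{\psi_t^2}{(f+\eps)^2}\,du .
\]
On the $j$th interval we have $\int_0^u\psi_t^{-1}\le j/t$. Hence
\[
\int_0^1\Big(\int_0^u\psi_t^{-1}\Big)^\alpha du\le1 .
\]
By Helly's theorem, a subsequence of $\psi_t$ converges almost everywhere to some $\psi:(0,1)\to[0,\infty]$. Apply Fatou's lemma to both displays, and let $\eps\to0$. This gives
\[
12\kappa\ge\int_0^1\frac{\psi^2}{f^2}\,du,
\qquad
\int_0^1\Big(\int_0^u\psi^{-1}\Big)^\alpha du\le1 .
\]

Let $g$ be the odd function with $g(x)=\frac12\int_0^{2\Phi(x)-1}\psi^{-1}$ for $x>0$. It is finite, increasing and locally absolutely continuous. The last two inequalities say that $\E[g'(X)^{-2}]\le12\kappa$ and $\E|2g(X)|^\alpha\le1$. Thus $\Gamma\le3\kappa$.

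\emph{Step 3: The case $d=1$.} Gaussian integration by parts gives $\E g'(X)=\E[Xg(X)]\le\|g(X)\|$. By Jensen's inequality, $\E[g'(X)^{-2}]\,\E g(X)^2\ge1$. Equality holds for $g(x)=x$.

\section{Proof of Lemma \ref{lem:relabel}}\label{app:relabel}
Call the values of $V_0$ \emph{labels}. We will move each label to a new position, keeping its estimate
\[
\hat x=\pi_{1/h}\,\E[X|V_0].
\]
The second inequality in \eqref{eq:rel1} holds for large $r$ because $\|X-\pi_{1/h}X\|=o(h)$. The third follows from Jensen's inequality.

Fix a small $\beta>0$ and an integer $L\ge1/\beta$. Constants below may depend on $\beta$ and $L$, except those in $O(\beta)$, which depend only on $d$. Put $y=\tanh\hat x\in(-1,1)^k$, coordinatewise. For any two labels, we claim that
\begin{equation}\label{eq:compand}
|\hat x-\hat x'|\le C\,h\,e^{4|\hat x|}\big(1+|y-y'|/h\big)^2 .
\end{equation}
Indeed, $1-|y_i|\ge e^{-2|\hat x|}$ in each coordinate. If $|y_i-y_i'|\le\frac12e^{-2|\hat x|}$, the mean value theorem gives $|\hat x_i-\hat x_i'|\le2e^{2|\hat x|}|y_i-y_i'|$. Otherwise,
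\[
|\hat x_i-\hat x_i'|\le\frac2h\le\frac8h\,e^{4|\hat x|}\,|y_i-y_i'|^2 .
\]
It therefore suffices to find separated positions $v$, with the required power, such that $|y-y'|\le C\,h\,2^{d|v-v'|}$.

\emph{Step 1: Making room.} Let $S_0$ be a separated subset of $[0,L)^d$ of maximal cardinality $\mu$. Call the points of $S_0+L\Z^d$ \emph{slots}. Choose the integer $H$ so that $T=2^HL$ satisfies $\beta\sqrt r/2<T\le\beta\sqrt r$. Let $T'$ be the largest multiple of $L$ not exceeding $(1-\beta)T$.

For $z\in\Z^d$, the labels in the cube $T'(z+[0,1)^d)$ form a \emph{class}. A class has at most $\mu(T'/L)^d$ members. We will move them to slots in the cube $T(z+[0,1)^d)$, which has $\mu(T/L)^d$ slots. The number of spare slots in this cube is at least
\[
\beta\mu(T/L)^d\ge c\,r^{d/2}=c\,h^{-k}.
\]

\emph{Step 2: Sorting each class.} Divide $(-1,1)^k$ into $q^k$ equal cells, where $q\ge c/h$ and $q^k$ does not exceed the number of spare slots. Order the cells along a path on which consecutive cells are adjacent. For each cell in turn, write down one blank, followed by the labels of the class whose value $y$ lies in that cell.

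Order the slots of the target cube so that, for $0\le j\le H$, each dyadic subcube of side $2^jL$ occupies consecutive positions. Place the list in the slots in this order. Two labels in the same subcube of side $2^jL$ have fewer than $\mu2^{jd}$ blanks between them. Their cells are therefore fewer than $\mu2^{jd}$ steps apart, and
\begin{equation}\label{eq:dyadic}
|y-y'|\le C\,h\,2^{jd}.
\end{equation}
For $j>H$, the bound \eqref{eq:dyadic} holds for any two labels, even in different classes, because $2^{Hd}\ge c\,h^{-k}\ge c/h$.

\emph{Step 3: Inserting gaps.} Apply to each coordinate of each occupied slot the map
\[
t\longmapsto t+\sum_{j=0}^H\Big\lfloor\frac{t}{2^jL}\Big\rfloor .
\]
Let $S$ be the set of resulting positions, and let $V$ be the new position of $V_0$. The map is a translation on each cube of side $L$ of the grid.

Suppose that two slots lie in different grid cubes of side $2^jL$, where $j\le H$. Then, in some coordinate, they lie in different grid intervals at all the levels $0,\dots,j$. Their images are therefore at distance at least $j+1$. Taking $j=0$ shows that $S$ is separated.

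Now let $v,v'\in S$ and $j=\lfloor|v-v'|\rfloor$. If $j\le H$, the corresponding slots lie in the same grid cube of side $2^jL$. So \eqref{eq:dyadic} holds whether or not $j\le H$, and $|y-y'|\le C\,h\,2^{d|v-v'|}$. With \eqref{eq:compand}, this proves \eqref{eq:rel2}.

\emph{Step 4: The power.} The slot of a label $v_0$ has norm at most $(T/T')|v_0|+\sqrt d\,T$. Step~3 changes a coordinate $t$ by at most $2|t|/L+H+1$, and $H=O(\log r)$. Hence, for large $r$,
\[
|V|\le(1+O(\beta))\,|V_0|+O(\beta)\sqrt r .
\]
For sufficiently small $\beta$, this gives $\E|V|^2\le(1+\eps)r$, which completes the proof.

\end{document}
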